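\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Obstructions to Contraction on Contractible Lie Groups with
Applications to Filter and Controller Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local exponential stability of a bounded trajectory on a Riemannian manifold is
equivalent to contraction near it. This paper shows that the global counterpart
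can fail in a way that no feedback can repair, even on Lie groups that are
diffeomorphic to Euclidean space and carry a left-invariant metric. We construct
a nilpotent group, of very large dimension, on which every continuous evolution
that brings together the initial states in a ball of large radius $R$ must first
amplify some initial error by more than $R^{\epsilon}$, for a fixed
$\epsilon>0$. Nothing is assumed about the gain, the memory or the rate of
convergence. On the same group, an explicit filter makes every trajectory of a
right-invariant system globally exponentially stable. We also give an algebraic
condition on solvable groups, met in dimension seven, that excludes all globally
contractive vector fields, and we construct such fields on all diagonal
semidirect products of vector groups. The first result yields a lower bound on
the transients of filters, observers and Euler--Lagrange tracking controllers on
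the nilpotent group.
\end{abstract}

\section{Introduction}

The state of a rigid body, a wheeled vehicle or a chain of nonholonomic
integrators is an element of a Lie group, and its errors are naturally measured
with an invariant Riemannian metric. In tracking and estimation one may ask for
two kinds of stability. The first is exponential stability of one given
trajectory. The second is contraction \cite{LS,SB}: the distance between any two
trajectories is at most $Ke^{-\lambda t}$ times its initial value.

Wu, Yi and Rantzer \cite[Prop.~1]{WYR} showed that the two notions agree near a
bounded trajectory. They used this to analyze filters for Killing systems, and
controllers and observers for Euler--Lagrange (EL) systems. Their global
conclusions rest on non-positive curvature, which a left-invariant metric rarely
has. It is natural to ask whether a better design would achieve global
contraction on the remaining groups.

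There is a topological obstruction: the state space must be contractible
\cite{BB,SB}. On homogeneous spaces, closed one-parameter subgroups also limit
contraction regions \cite{HC}. Neither obstruction applies to a simply connected
solvable group, which is diffeomorphic to $\R^n$. The examples of \cite{RWM}
separate convergence from incremental stability for a given system, but do not
prevent another system on the same space from contracting. The recent examples
\cite{Lam,Amar} of simple manifolds without convex foliations exclude designs
based on a strictly convex potential, but not contraction with $K>1$. On a
nilpotent group, a Hurwitz derivation generates a contractive flow, and some
nilpotent Lie algebras have no such derivation \cite{DL}. This, however, says
nothing about nonlinear, high-gain or dynamic feedback.

The difficulty is that $K$ and the size of the feedback are both arbitrary. An
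obstruction must therefore survive every uniformly equivalent change of metric,
and it cannot use any bound on the vector field. We find one by attaching a
matrix to each Lipschitz self-map of the group. The matrix describes the map at
large scales, yet it varies continuously with the restriction of the map to
bounded sets. The paper makes three contributions.

\begin{itemize}
\item[-] We construct a simply connected nilpotent group on which forgetting the
initial state in a ball of large radius $R$ forces an overshoot larger than
$R^{\epsilon}$ (Theorem~\ref{thm:main}). In particular, this group cannot be
contracted to a point through uniformly Lipschitz maps.

\item[-] We give a linear-algebraic condition under which a solvable group
carries no globally contractive system, with an example of dimension seven
(Theorem~\ref{thm:central} and Corollary~\ref{cor:test}). In the other
direction, every diagonal semidirect product of vector groups carries one
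(Proposition~\ref{prop:diag}).

\item[-] On every simply connected nilpotent group we give a globally
exponentially stable filter for right-invariant systems. On the group of
Theorem~\ref{thm:main}, no filter or EL tracking controller is globally
contractive (Section~\ref{sec:app}).
\end{itemize}

To our knowledge, these are the first contractible homogeneous manifolds shown
to carry no globally contractive system. Several ingredients are borrowed. The
link between distorted central extensions and filling areas goes back to
\cite{BMS,Gro}. The filling bounds for solvable groups are due to Cornulier and
Tessera \cite{CT13,CT17}. The efficient filling of loops in jet groups is due to
Young \cite{You}; see also \cite{WY}. The passage from an almost additive map to
a linear one is the method of Hyers and Aoki \cite{Hye,Aok}. Algebraic
invariants of quasi-isometries of nilpotent groups were found in
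\cite{Pan,Sha,Sau}; our maps need not be invertible, even coarsely.

\emph{Notation.} All Lie groups carry left-invariant Riemannian metrics. Any two
such metrics on a group are uniformly equivalent. We write $e$ for the identity,
$|g|=d(e,g)$, and $B_R=\{g:|g|\le R\}$. Norms on vector spaces are written
$\|\cdot\|$. Paths and $2$-chains are Lipschitz, and area is counted with
multiplicity. The letter $C$ denotes constants that depend only on the groups
and their metrics. When a Lipschitz constant $K\ge2$ is under discussion,
$X\preceq Y$ means $X\le CK^{C}Y$, and $O_K(Y)$ denotes a term of norm
$\preceq Y$.

\section{Global Contraction on Lie Groups}

\subsection{Theory: Overshoot and Holonomy}

Consider a system
\begin{equation}\label{eq:sys}
\dot x=f(x,t)
\end{equation}
on a Lie group $G$. We assume that its solutions $\phi(t;t_0,x)$ are unique,
exist for all $t\ge t_0\ge0$, and are continuous in $(t,t_0,x)$.

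\begin{definition}\label{def:contr}
The system \eqref{eq:sys} is \emph{globally contractive} if there are
$K,\lambda>0$ such that
\[
d(\phi(t;t_0,x),\phi(t;t_0,y))\le Ke^{-\lambda(t-t_0)}d(x,y)
\]
for all $x,y\in G$ and $t\ge t_0\ge0$.
\end{definition}

The next definition also covers closed loops with additional states, delays or
sampling.

\begin{definition}
A \emph{response} on $B_R$ is a continuous map $(t,x)\mapsto\Phi_t(x)$ from
$[0,\infty)\times B_R$ to $G$ with $\Phi_0(x)=x$. Its \emph{overshoot} is
$\sup_{t\ge0}\Lip(\Phi_t)$. It is \emph{forgetting} if
$d(\Phi_t(x),\Phi_t(y))\to0$ for all $x,y\in B_R$.
\end{definition}

A globally contractive system gives a forgetting response with overshoot at most
$K$ on every ball. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a simply connected nilpotent Lie group $N$ with the following property.
For each left-invariant metric there are $\epsilon,R_0>0$ such that, for
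$R\ge R_0$, every response on $B_R$ with overshoot at most $R^{\epsilon}$
satisfies
\[
d(\Phi_t(e),\Phi_t(g_R))\ge R^{\epsilon}\quad\text{for all }t\ge0,
\]
where $g_R\in B_R$ does not depend on the response. Hence every forgetting
response on $B_R$ has overshoot larger than $R^\epsilon$, and $N$ carries no
globally contractive system.
\end{theorem}

\begin{remark}
A power of $R$ is the correct type of growth. On any simply connected nilpotent
group, the metric tensor and its inverse are polynomial in exponential
coordinates. So the forgetting response $\exp v\mapsto\exp(e^{-t}v)$ has
overshoot at most $CR^{C}$ on $B_R$, for $R\ge1$.
\end{remark}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:nil}. We first build the
invariant. Let $\tilde G$ be a simply connected solvable Lie group and $Z$ a
nontrivial closed connected abelian normal subgroup. With the induced metric,
$Z$ is a Euclidean vector space. For $z\in Z$, the norm $\|z\|$ may be much
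larger than the distance $|z|$ in $\tilde G$. Give $G=\tilde G/Z$ the metric for
which $\pi:\tilde G\to G$ is a Riemannian submersion. The group $G$ acts
linearly on $Z$ by $A(g)z=\tilde gz\tilde g^{-1}$, where $\pi\tilde g=g$.

Left multiplication by $Z$ makes $\pi$ a principal bundle, and the orthogonal
complements of the fibres form a connection. In a trivialization
$\tilde G=Z\times G$, the connection form is $\omega=dz-\pi^*\alpha$, where
$\alpha$ is a $Z$-valued $1$-form on $G$. The \emph{holonomy} of a loop $\gamma$
in $G$ is
\[
\zeta(\gamma)=\oint_\gamma\alpha\in Z .
\]
Left translation by $\tilde g$ pulls $\omega$ back to $A(g)\omega$. Therefore
\begin{equation}\label{eq:equiv}
\|\omega_{\tilde g}\|+\|d\alpha_g\|\le C\|A(g)\|,\quad
\zeta(g\gamma)=A(g)\zeta(\gamma).
\end{equation}
If $\sigma$ is a path in $\tilde G$ from $e$ to $z\in Z$, then $\pi\sigma$ is a
loop and
\begin{equation}\label{eq:hol}
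\zeta(\pi\sigma)=z-\int_\sigma\omega .
\end{equation}

We require the distortion of $Z$ to be large compared with the cost of filling
loops in $\tilde G$.

\begin{assumption}\label{ass}
There are $a\ge0$ and $p\ge1$ such that, with $r=p(a+1)$:
\begin{itemize}
\item[(A1)] $\|A(g)\|\le C(1+|g|)^a$ for $g\in G$.
\item[(A2)] For $L\ge1$, every loop in $\tilde G$ based at $e$ of length at most
$L$ bounds a $2$-chain of area at most $CL^p$, lying within distance $CL^p$ of
$e$.
\item[(A3)] $|z|\le C(1+\|z\|)^{1/(2r)}$ for $z\in Z$.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:rho}
Under Assumption~\ref{ass}, there is $R_0$ such that the following holds for
$R_0\le R\le\infty$ and $K\ge2$. To every $K$-Lipschitz map $F:B_R\to G$ with
$F(e)=e$ one can assign a linear map $\rho=\rho(F):Z\to Z$ with these
properties.
\begin{itemize}
\item[(a)] Let $\sigma$ be a path from $e$ to $z\in Z$ of length at most $L$,
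where $1\le L^{2r}\le R$ and $\|z\|\le R$. Then
\[
\zeta(F\pi\sigma)=\rho z+O_K(L^r+\|z\|^{1/2}).
\]
\item[(b)] $\|A(F(g))^{-1}\rho A(g)\|\preceq1$ for $|g|\le R^{1/(8r)}$.
\item[(c)] For fixed $K$ and $R$, the map $F\mapsto\rho(F)$ is continuous for
uniform convergence on compact sets. Moreover,
$\|\rho(\mathrm{id})-I\|\le CR^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R$ be finite. Let $\sigma$ be a \emph{closed} path at $e$ of length at most
$L$, where $1\le L\le CR^{1/(2r)}$. The chain given by (A2) projects into
$B_{R/2}$ if $R_0$ is large. Its image under $F\pi$ has area $\preceq L^p$, and
$\|d\alpha\|\preceq L^{pa}$ on that image. By Stokes' theorem,
\begin{equation}\label{eq:closed}
\|\zeta(F\pi\sigma)\|\preceq L^r .
\end{equation}

Fix a shortest path $\sigma_z$ from $e$ to each $z\in Z$, and put
$h(z)=\zeta(F\pi\sigma_z)$. Following $\sigma_z$, then $z\sigma_{z'}$, then the
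reverse of $\sigma_{z+z'}$ gives a closed path. So \eqref{eq:closed} and (A3)
imply
\begin{equation}\label{eq:add}
\|h(z+z')-h(z)-h(z')\|\preceq(1+\|z\|+\|z'\|)^{1/2}
\end{equation}
for $\|z\|,\|z'\|\le2R$. Closing $\sigma_z$ by a segment in $Z$ shows that
$h(z)=O_K(1)$ for $\|z\|\le C$.

Let $(z_i)$ be an orthonormal basis of $Z$, let $2^{n-1}<R\le2^n$, and define
\[
\rho z_i=2^{-n}h(2^nz_i).
\]
By \eqref{eq:add}, consecutive terms of the sequence $2^{-j}h(2^jz_i)$ differ by
$O_K(2^{-j/2})$. Summing gives $\|\rho\|\preceq1$ and
\[
h(\pm2^jz_i)=\pm2^j\rho z_i+O_K(2^{j/2}),\quad 0\le j\le n,
\]
where the minus sign follows from \eqref{eq:add} and $h(0)=0$. Expand the
coordinates of $z$ in base two. Start with the fractional parts, and add the
terms $\pm2^jz_i$ in order of increasing $j$. The errors in \eqref{eq:add} form
a geometric series, so
\begin{equation}\label{eq:lin}
h(z)=\rho z+O_K((1+\|z\|)^{1/2}),\quad\|z\|\le R .
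\end{equation}
Comparing $\sigma$ with $\sigma_z$ by \eqref{eq:closed} proves (a). So far only
the values of $F$ on $B_{R/2}$ have been used.

For (b), let $\|z\|=R^{1/2}$ and $z'=A(g)z$. Since $a\le r$, we have
$\|z'\|\le CR^{5/8}$. Choose a path $\tau$ of length $|g|$ from $e$ to a lift
$\tilde g$ of $g$. Follow $\tau$, then $\tilde g\sigma_z$, then the reverse of
$z'\tau$. This is a path from $e$ to $z'$ of length at most $CR^{1/(4r)}$. Put
$F_g(x)=F(g)^{-1}F(gx)$. By (a) and \eqref{eq:equiv},
\[
\rho z'=A(F(g))\,\zeta(F_g\pi\sigma_z)+O_K(R^{5/16}).
\]
The map $F_g$ is $K$-Lipschitz on $B_{R/2}$ and fixes $e$. Applying
\eqref{eq:lin} to it gives $\|\zeta(F_g\pi\sigma_z)\|\preceq\|z\|$. Also
$\|A(F(g))^{-1}\|\preceq R^{1/8}$. Since $5/16+1/8<1/2$, we obtain
$\|A(F(g))^{-1}\rho A(g)z\|\preceq\|z\|$, which is (b).

Line integrals of a smooth form are continuous under uniform convergence of
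uniformly Lipschitz paths, so $\rho(F)$ is continuous in $F$. For
$F=\mathrm{id}$, \eqref{eq:equiv} and \eqref{eq:hol} give
$\|h(z)-z\|\le C(1+|z|)^{a+1}\le C(1+\|z\|)^{1/2}$. This proves (c).

Finally, let $R=\infty$. The matrices defined above converge as $n\to\infty$,
with error $O_K(2^{-n/2})$ uniformly in $F$. Their limit satisfies (a)--(c).
\end{proof}

\subsection{A Nilpotent Group with Unbounded Overshoot}\label{sec:nil}

We now design a group for which $\det\rho(F)$ cannot move continuously away from
$1$. Let $W=\R[T]/(T^7)$. We identify an element of $W$ with the operator of
multiplication by it, and write $[w]\in\R$ for its constant term. Put
\[
S_1=T^4+T^5,\quad S_2=T^6,\quad \fq=\spn(T,S_1,S_2).
\]
The inhomogeneous element $S_1$ will prevent $T$ from being rescaled.

Fix $m=11000$. Let $\mathcal P$ be the space of $W$-valued polynomials
$P(y_1,y_2)$ of degree at most $m$. In $W$ and in $\mathcal P$ the monomials are
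declared orthonormal. Define $c(P)=[w]$, where $w$ is the coefficient of $y_1^m$
in $P$. For $x=(x_1,x_2)\in\R^2$ set
\[
\Lambda(x,P)=x_2T+x_1S_1+c(P)S_2\in\fq .
\]
Let $\tilde N=\R^2\times\mathcal P$, with the product
\begin{equation}\label{eq:law}
(x,P)(x',P')=\big(x+x',\,P+e^{\Lambda(x,P)}P'(\cdot-x)\big).
\end{equation}
The functional $c$ is unchanged by translation of $y$ and by multiplication by
$e^Y$, $Y\in\fq$. Hence $\Lambda$ is additive, and \eqref{eq:law} is a group
law. The kernel of $\Lambda$ is a vector group, the quotient by it is abelian,
and conjugation acts on it by the commuting unipotent maps
$P'\mapsto e^\Lambda P'(\cdot-x)$. So $\tilde N$ is nilpotent.

The pairs $(0,P)$ with $P$ constant form a normal subgroup $Z\cong W$. We define
\[
N=\tilde N/Z .
\]
The functions $x$, $c$ and $\Lambda$ descend to $N$, and $A(g)=e^{\Lambda(g)}$.
We use the left-invariant metric
\begin{equation}\label{eq:metric}
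\|\dot x\|^2+\|e^{-\Lambda}\dot P(x+\cdot)\|^2
\end{equation}
on $\tilde N$. The functions $x_1,x_2,c$ are $1$-Lipschitz. The connection form
is $\omega=\dot P(x)$. With the trivialization $z=P(0)$, Taylor's formula gives
\begin{equation}\label{eq:alpha}
\alpha=\sum_{1\le|\beta|\le m}(-x)^\beta\eta_\beta,\qquad
\eta_\beta=\partial^\beta\dot P(x)/\beta! .
\end{equation}
Since $[e^{-\Lambda}]=1$, the real forms $[\omega]$ and $[\eta_\beta]$ have norm
at most one. Also $[\eta_{(m,0)}]=dc$.

There are three one-parameter subgroups of unit speed,
\begin{equation}\label{eq:subgroups}
((0,t),0),\quad((t,0),0),\quad\big(0,(t+\tfrac12t^2S_2)y_1^m\big),
\end{equation}
along which $\Lambda$ equals $tT$, $tS_1$ and $tS_2$, respectively.

\begin{lemma}\label{lem:ass}
The pair $(\tilde N,Z)$ satisfies Assumption~\ref{ass} with $a=6$, $p=105$ and
$r=735$. Moreover, for each $L\ge1$ there is a path in $\tilde N$ from $e$ to
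the real constant $m!L^{m+1}\in Z$ that has length at most $CL$ and satisfies
$|x_2|\le CL^{1/2}$.
\end{lemma}

\begin{proof}
Since $\Lambda^7=0$, we have $\|e^{\pm\Lambda}\|\le C(1+\|\Lambda\|)^6$. This
gives (A1).

Let $J$ be the jet group obtained by deleting the factors $e^{\pm\Lambda}$ from
\eqref{eq:law} and \eqref{eq:metric}. It has the same underlying manifold as
$\tilde N$, and $\Lambda$ is Lipschitz for both metrics. Within distance $L\ge1$
of $e$ in either metric, the two norms thus differ by a factor of at most
$CL^6$. A loop at $e$ of length $L$ in $\tilde N$ has length at most $L_1=CL^7$
in $J$. By Lemma~\ref{lem:jet} in the Appendix, it bounds a chain of $J$-area at
most $CL_1^3$, within $J$-distance $CL_1$ of $e$. In $\tilde N$ this chain has
area at most $CL_1^{15}$ and lies within distance $CL_1^7$ of $e$. This proves
(A2).

For $w\in W$, the $m$-th finite difference of $y_1^mw$ is
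\begin{equation}\label{eq:diff}
\sum_{j=0}^m(-1)^j\binom mj(y_1-jL)^mw=m!L^mw .
\end{equation}
Move $x$ through the points $(jL,0)$, add the $j$-th term to $P$ at the $j$-th
point, and return to $x=0$. If $\|w\|=L$, this path has $J$-length at most $CL$.
Hence $|z|\le C(1+\|z\|)^{7/(m+1)}$ in $\tilde N$. Since $m+1\ge14r$, (A3)
follows.

For the last claim, take $w=L$ and shorten each step that changes $P$. Such a
step is right multiplication in $\tilde N$ by $(0,be^{-\Lambda}y_1^m)$, where
$b\in\R$, $\Lambda\in\spn(S_1,S_2)$ and $|b|+\|\Lambda\|\le CL$. Here
$e^{-\Lambda}=1-\Lambda$, so this element equals
\[
\big(0,(b+\tfrac12b^2S_2)y_1^m\big)\,(0,vy_1^m),\quad
v=-b\Lambda-\tfrac12b^2S_2 .
\]
The first factor is reached along \eqref{eq:subgroups}, with length $|b|$ and
without changing $x$. In the second, $v\in T^4W$ and $\|v\|\le CL^2$. The
bracket with the generator of $x_2$ acts on $TWy_1^m$ as multiplication by $T$.
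So $vy_1^m$ lies in the fourth term of the lower central series. By
Fact~\ref{fact:gui} in the Appendix, the second factor is reached by a path of
length at most $CL^{1/2}$.
\end{proof}

The next lemma is the heart of the proof. Put $\ell=R^{1/(96r)}$, and let
$g_R\in N$ be the class of $((0,\ell),0)$.

\begin{lemma}\label{lem:gap}
There are $\epsilon,R_0>0$ with the following property. Let $R_0\le R<\infty$,
and let $F:B_R\to N$ be $R^\epsilon$-Lipschitz with $F(e)=e$. If
$\det\rho(F)\ge1/2$, then $\det\rho(F)>3/4$ and $|F(g_R)|\ge R^\epsilon$.
\end{lemma}

\begin{proof}
Put $K=R^\epsilon$. Only finitely many estimates $\preceq$ occur below, and
their constants do not depend on $\epsilon$. We take $\epsilon$ so small that
$K$ and all their factors $CK^C$ are $o(\ell^{1/4})$ as $R\to\infty$.

\emph{Step 1: $F$ acts almost linearly on $\Lambda$.} The matrix
$\rho_g=e^{-\Lambda(F(g))}\rho\,e^{\Lambda(g)}$ has the same determinant as
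$\rho=\rho_e$. By Lemma~\ref{lem:rho}(b) and Cramer's rule,
$\|\rho_g^{\pm1}\|\preceq1$ for $|g|\le\ell^{12}$. Write $Y'=\rho Y\rho^{-1}$.
Then
\begin{equation}\label{eq:conj}
e^{\Lambda(g)'}=e^{\Lambda(F(g))}\rho_g\rho^{-1}.
\end{equation}
Let $Y\in\{T,S_1,S_2\}$, and let $g$ run along the corresponding subgroup
\eqref{eq:subgroups}. Since $e^{\Lambda(F(g))}$ commutes with $T$, we get
\[
\|e^{-tY'}Te^{tY'}\|\preceq1\quad\text{for }|t|\le\ell^{12}.
\]
This matrix is a polynomial in $t$ of degree at most $12$. Its linear
coefficient $TY'-Y'T$ is therefore $O_K(\ell^{-12})$. The matrix $Y'$ is
traceless, and the traceless matrices commuting with $T$ are exactly the
elements of $TW$. Hence there is a linear map $\Theta:\fq\to TW$ with
\[
Y'=\Theta Y+O_K(\ell^{-12}\|Y\|),\quad Y\in\fq .
\]

Now let $|g|\le\ell$. Both $\Lambda(g)'$ and $\Theta\Lambda(g)$ are nilpotent,
so their exponential series stop at degree six, and the two exponentials differ
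by $O_K(\ell^{-6})$. Also $\|e^{-\Lambda(F(g))}\|\preceq\ell^6$. Thus
\eqref{eq:conj} gives $\|e^{\Theta\Lambda(g)-\Lambda(F(g))}\|\preceq1$. The
logarithm is polynomial on $1+TW$, so
\begin{equation}\label{eq:almost}
\Lambda(F(g))=\Theta\Lambda(g)+O_K(1),\quad|g|\le\ell .
\end{equation}

\emph{Step 2: there is no rescaling.} The left side of \eqref{eq:almost} lies in
$\fq$. Taking $t=\ell$ in \eqref{eq:subgroups}, we see that $T'$ and $S_1'$ are
within $O_K(1/\ell)$ of $\fq$. Write
\[
T'=\nu T+E+O_K(1/\ell),\quad E\in\spn(S_1,S_2),
\]
with $|\nu|+\|E\|\preceq1$. Since $T^3E=E^2=0$,
\[
(T')^j=\nu^jT^j+O_K(1/\ell),\quad j=4,5,6 .
\]
We have $1\preceq\|(T')^6\|$ because $T^6=\rho^{-1}(T')^6\rho$. Hence
$|\nu|^{-1}\preceq1$. Next, $S_1'=\nu^4T^4+\nu^5T^5+O_K(1/\ell)$, while in every
element of $\fq$ the coefficients of $T^4$ and $T^5$ agree. So
$\nu^4(1-\nu)=O_K(1/\ell)$, and $\nu=1+O_K(1/\ell)$. It follows that
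$S_i'=S_i+O_K(1/\ell)$ for $i=1,2$. Now \eqref{eq:almost} becomes
\begin{equation}\label{eq:pin}
\Lambda(F(g))=\Lambda(g)+x_2(g)E+O_K(1),\quad|g|\le\ell .
\end{equation}
The coefficient of $T$ gives $x_2(F(g_R))=\ell+O_K(1)$. Hence
$|F(g_R)|\ge\ell/2\ge R^\epsilon$.

Put $\rho_0=[\rho(1)]$. The columns of $\rho$ are
\[
\rho(T^j)=(T')^j\rho(1)=(T+E)^j\rho(1)+O_K(1/\ell),
\]
and $(T+E)^j\rho(1)\in\rho_0T^j+T^{j+1}W$. Therefore
\begin{equation}\label{eq:det}
\det\rho=\rho_0^7+O_K(1/\ell).
\end{equation}

\emph{Step 3: the value of $\rho_0$.} Let $L=\ell^{1/2}$, let $\sigma$ be the
path of Lemma~\ref{lem:ass}, and put $\gamma=\pi\sigma$. For large $R$, the loop
$\gamma$ lies in $B_\ell$. Also $\sigma$ meets the conditions of
Lemma~\ref{lem:rho}(a), because $m+1<192r$. That lemma and \eqref{eq:hol} give
\begin{equation}\label{eq:two}
\begin{aligned}
[\zeta(F\gamma)]&=\rho_0\,m!L^{m+1}+O_K(L^m),\\
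[\zeta(\gamma)]&=m!L^{m+1}+O_K(L).
\end{aligned}
\end{equation}
By \eqref{eq:pin}, the values of $\Lambda$ at corresponding points of $\gamma$
and $F\gamma$ differ by $O_K(L^{1/2})$. In particular, both loops have length
$\preceq L$ and satisfy $|x_2|\preceq L^{1/2}$. On either loop, every monomial
$x^\beta$ in \eqref{eq:alpha} other than $x_1^m$ is $O_K(L^{m-1/2})$. So for
both loops
\[
[\zeta]=\oint(-x_1)^m\,dc+O_K(L^{m+1/2}).
\]
Project the two loops to the $(x_1,c)$-plane. The straight-line homotopy between
the projections has area $\preceq L^{3/2}$, and $|x_1|\preceq L$ on it. By
Stokes' theorem, the two integrals differ by $O_K(L^{m+1/2})$. Comparing with
\eqref{eq:two}, we get $\rho_0=1+O_K(L^{-1/2})$. By \eqref{eq:det},
$\det\rho=1+O_K(\ell^{-1/4})>3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First use the metric above. Given a response with overshoot at most
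$R^\epsilon$, put $F_t(x)=\Phi_t(e)^{-1}\Phi_t(x)$. These maps are
$R^\epsilon$-Lipschitz and fix $e$. By Lemma~\ref{lem:rho}(c), the function
$t\mapsto\det\rho(F_t)$ is continuous, and it exceeds $3/4$ at $t=0$ when $R$ is
large. By Lemma~\ref{lem:gap}, it takes no value in $[1/2,3/4]$. It therefore
exceeds $3/4$ for all $t$, and the same lemma gives
\[
d(\Phi_t(e),\Phi_t(g_R))=|F_t(g_R)|\ge R^\epsilon .
\]
Another left-invariant metric changes radii, distances and overshoots by bounded
factors. These are absorbed by decreasing $\epsilon$ and increasing $R_0$.
\end{proof}

\begin{remark}
The dimension of $N$ is about $4\times10^8$ and $\epsilon$ is very small. Neither
has been optimized. The theorem concerns the invariant distance and distances
uniformly equivalent to it. For the Euclidean distance of a chart, the system
$\dot v=-v$ is of course contractive.
\end{remark}

\subsection{An Algebraic Test for Solvable Groups}

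The flow property of \eqref{eq:sys} makes a much smaller example possible.
Recall that the Dehn function of a group measures the area needed to fill loops
of a given length.

\begin{theorem}\label{thm:central}
Let $\tilde G$ be a simply connected solvable Lie group with polynomially
bounded Dehn function. Let $Z$ be a nontrivial closed connected central subgroup
with $|z|\le C\log(2+\|z\|)$ for $z\in Z$. Then $G=\tilde G/Z$ carries no
globally contractive system.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds with $a=0$. The distance bound in (A2) holds because
a van Kampen diagram with $n$ cells and perimeter $L$ has diameter at most
$C(n+L)$. Since $A=I$, holonomy is invariant under left translation. For any
Lipschitz $F:G\to G$, define $\rho(F)=\rho(F(e)^{-1}F)$ with $R=\infty$.
Applying Lemma~\ref{lem:rho}(a) to horizontal lifts gives
\begin{equation}\label{eq:loops}
\zeta(F\gamma)=\rho(F)\zeta(\gamma)+O_K(L^r+\|\zeta(\gamma)\|^{1/2})
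\end{equation}
for all loops $\gamma$ at $e$ of length at most $L$, where $L\ge1$.

Let $F'$ be another Lipschitz map. Apply \eqref{eq:loops} to the loop
$F'\pi\sigma_z$, joined to $e$ by a fixed path. This gives
$\zeta(FF'\pi\sigma_z)=\rho(F)\rho(F')z+o(\|z\|)$ as $\|z\|\to\infty$. Hence
$\rho(F\circ F')=\rho(F)\rho(F')$.

Suppose that \eqref{eq:sys} is globally contractive. Choose $t_1$ so that
$F=\phi(t_1;0,\cdot)$ is $\frac12$-Lipschitz. The matrix
$\rho(\phi(t;t_0,\cdot))$ is continuous on $0\le t_0\le t\le t_1$ and equals $I$
when $t=t_0$. Subdividing $[0,t_1]$ expresses $\rho(F)$ as a product of
invertible matrices, so $\rho(F)$ is invertible.

Let $D(L)$ be the supremum of $\|\zeta(\gamma)\|$ over all loops of length at
most $L$. By translation invariance it suffices to take loops at $e$, so $D(L)$
is finite. Multiply \eqref{eq:loops} by $\rho(F)^{-1}$ and absorb the square
root. With a constant $C'$ depending on $F$, we get
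\[
D(L)\le C'\big(D(L/2)+L^r\big),\quad L\ge1 .
\]
By iteration, $D$ grows at most polynomially. But $\pi\sigma_z$ has length at
most $C\log(2+\|z\|)$, and by \eqref{eq:hol} its holonomy has norm at least
$\|z\|-C\log(2+\|z\|)$. This is a contradiction.
\end{proof}

Let $U$ be a simply connected nilpotent group with Lie algebra $\fu$, and let
$\R^k$ act on $\fu$ by commuting derivations that are diagonalizable over $\R$.
We call $U\rtimes\R^k$ a \emph{diagonal semidirect product}. The homology spaces
$H_1(\fu)=\fu/[\fu,\fu]$ and $H_2(\fu)$ split into weight spaces, the weights
being linear forms on $\R^k$. A subscript $0$ denotes the space of weight zero.

\begin{corollary}\label{cor:test}
Let $G=U\rtimes\R^k$ be a diagonal semidirect product. Suppose that no closed
segment joining two (possibly equal) weights of $H_1(\fu)$ contains $0$, and
that $H_2(\fu)_0\ne0$. Then $G\times\R^l$ carries no globally contractive
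system, for any $l\ge0$.
\end{corollary}

\begin{proof}
We may absorb $\R^l$ into $\R^k$, with trivial action. Put $Z=H_2(\fu)_0$. A
$2$-cocycle of weight zero that induces the projection $H_2(\fu)\to Z$ defines a
central extension $\tilde\fu$, to which the action extends. Ganea's exact
sequence
\begin{multline*}
Z\otimes H_1(\tilde\fu)\to H_2(\tilde\fu)\to H_2(\fu)\to Z\\
\to H_1(\tilde\fu)\to H_1(\fu)\to0
\end{multline*}
preserves weights. It shows that $H_1(\tilde\fu)\cong H_1(\fu)$. Its first term
then has no zero weight, so $H_2(\tilde\fu)_0=0$. By Fact~\ref{fact:ct} in the
Appendix, $\tilde G=\tilde U\rtimes\R^k$ and $Z$ satisfy the hypotheses of
Theorem~\ref{thm:central}.
\end{proof}

For example, consider Abels' group of matrices
\[
\begin{pmatrix}1&*&*&*\\0&e^{s_1}&*&*\\0&0&e^{s_2}&*\\0&0&0&1\end{pmatrix},
\]
studied in \cite{CT13}. Let $G$ be its quotient by the centre, which is the
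upper right entry. The weights of $H_1(\fu)$ are $-s_1$, $s_1-s_2$ and $s_2$,
and they are pairwise independent. The deleted entry gives a non-split central
extension of weight zero, so $H_2(\fu)_0\ne0$. Thus this seven-dimensional group
carries no globally contractive system, even after Euclidean controller states
are added.

\begin{remark}
This group does have forgetting responses with overshoot bounded independently
of $R$. Multiply the $(i,j)$ entry by $\tau^{j-i}$, let $\tau$ decrease from $1$
to $0$, and then shrink $(s_1,s_2)$. These maps are endomorphisms with bounded
differentials. So the conclusion of Theorem~\ref{thm:main} is strictly stronger
than that of Theorem~\ref{thm:central}.
\end{remark}

\subsection{Groups That Carry a Contractive System}

When $U$ is abelian, nonlinear feedback achieves contraction for all weights.

\begin{proposition}\label{prop:diag}
Let $\lambda_1,\dots,\lambda_n$ be any linear forms on $\R^k$. The diagonal
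semidirect product $\R^n\rtimes\R^k$, with the left-invariant metric
$\|ds\|^2+\sum_ie^{2\lambda_i(s)}dx_i^2$, carries a smooth autonomous globally
contractive system with $K=1$.
\end{proposition}

\begin{proof}
Choose a smooth $\psi\ge0$ with $\psi(\tau)=\tau^2$ for $\tau\le0$ and
$\psi(\tau)=0$ for $\tau\ge1$. For a constant $B>0$, put
$b(x,\tau)=Bx+x^3+\psi(\tau)\arctan x$, and consider
\[
\dot s=-s,\qquad\dot x_i=-b(x_i,\lambda_i(s)).
\]
The system is forward complete because $|x_i|$ does not increase. We have
\[
b_x=B-3+3(1+x^2)+\frac{\psi}{1+x^2}\ge B-3+\sqrt\psi .
\]
So $b_x+\tau\ge B-3$. Also $|e^\tau b_\tau|\le C$, independently of $B$. For a
variation $(s',x')$, put $\tau_i=\lambda_i(s)$ and $v_i=e^{\tau_i}x_i'$. Then
$\dot s'=-s'$ and
\[
\dot v_i=-(b_x+\tau_i)v_i-e^{\tau_i}b_\tau\lambda_i(s').
\]
For large $B$, Young's inequality shows that the squared norm
$\mathcal V=\|s'\|^2+\|v\|^2$ satisfies $\dot{\mathcal V}\le-\mathcal V$.
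Integrating along paths gives Definition~\ref{def:contr} with $K=1$ and
$\lambda=1/2$.
\end{proof}

\begin{remark}
The proposition covers the three-dimensional group Sol, which has curvature of
both signs and an exponential Dehn function \cite{Gro}. Neither property is by
itself an obstruction to contraction.
\end{remark}

\section{Application to Filters and EL Systems}\label{sec:app}

\subsection{Filters for Killing Systems}

Let $G$ be a simply connected nilpotent group with Lie algebra $\fg$. In matrix
notation, consider
\begin{equation}\label{eq:kill}
\dot q=\xi(t)q,
\end{equation}
where $\xi(t)\in\fg$ is continuous and known. This right-invariant system is a
Killing system in the sense of \cite{WYR}. With the decomposition $v=\sum_jv_j$
of Fact~\ref{fact:gui}, let $X$ be the vector field that reads $\dot v_j=-jv_j$
in exponential coordinates. Following the invariant error design of \cite{LTM},
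take
\begin{equation}\label{eq:filter}
\dot{\hat q}=\xi(t)\hat q+k\,qX(q^{-1}\hat q),\quad k>0 .
\end{equation}

\begin{proposition}\label{prop:filter}
All solutions of \eqref{eq:kill} and \eqref{eq:filter} satisfy
\[
d(\hat q(t),q(t))\le Ce^{-k(t-t_0)}d(\hat q(t_0),q(t_0)),\quad t\ge t_0 .
\]
\end{proposition}

\begin{proof}
The error $\eta=q^{-1}\hat q$ satisfies $\dot\eta=kX(\eta)$ and
$|\eta|=d(\hat q,q)$. Each term $\min(\|v_j\|,\|v_j\|^{1/j})$ decays at least
like $e^{-k(t-t_0)}$. Apply Fact~\ref{fact:gui}.
\end{proof}

\begin{corollary}\label{cor:filter}
Let $N,\epsilon,R_0$ be as in Theorem~\ref{thm:main}, and let $R\ge R_0$.
Consider any filter whose state consists of $\hat q\in N$ and possibly other
variables. Fix the measured trajectory and the initial values of the other
variables. Suppose that $\hat q(t)$ is continuous in $(t,\hat q(0))$, and that
$d(\hat q(t),q(t))\to0$ for every $\hat q(0)\in B_R$. Then there are $t>0$ and
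two solutions starting in $B_R$ with
\begin{equation}\label{eq:peak}
d(\hat q_1(t),\hat q_2(t))>R^\epsilon\,d(\hat q_1(0),\hat q_2(0)).
\end{equation}
\end{corollary}

\begin{proof}
The map $\hat q(0)\mapsto\hat q(t)$ is a forgetting response.
\end{proof}

Thus on $N$ the true trajectory can be made globally exponentially stable, at
any rate and with a fixed overshoot, while no filter is globally contractive. In
particular, no closed loop has a global contraction metric, even a time-varying
one, that is uniformly equivalent to the invariant metric.

\subsection{Tracking Controllers and Observers for EL Systems}

Consider the fully actuated system
\[
\nabla_{\dot q}\dot q=-\grad V(q)+u
\]
on $N$, with left-invariant kinetic energy and a reference trajectory
$q_*(\cdot)$.

\begin{corollary}
Let $R\ge R_0$. Release the system from rest at $q(0)\in B_R$, under any
controller with a fixed initial state. Suppose that $q(t)$ is continuous in
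$(t,q(0))$ and that $d(q(t),q_*(t))\to0$ for all $q(0)\in B_R$. Then
\eqref{eq:peak} holds with $q$ in place of $\hat q$. Moreover, no feedback
$u(q,\dot q,t)$ makes the closed loop globally contractive in the Sasaki metric.
\end{corollary}

\begin{proof}
The map $q(0)\mapsto q(t)$ is a forgetting response. For the last claim, the
zero section $N\to TN$ and the projection $TN\to N$ are $1$-Lipschitz for the
Sasaki metric. Global contraction would therefore give forgetting responses with
overshoot independent of $R$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:filter} does not use the form of the plant. It applies
equally to speed observers with state $(\hat q,\hat v)\in TN$, such as those of
\cite{AR,WYR}. Unlike classical peaking \cite{SK}, the amplification
\eqref{eq:peak} cannot be reduced by accepting slower convergence.
\end{remark}

\section{Conclusion}

On a contractible Lie group with a left-invariant metric, global exponential
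stability of a trajectory can be achievable while global contraction is
impossible for every design. The obstruction is a linear action of Lipschitz
maps on the holonomy of an extension of the group. We have not classified the
groups that carry a globally contractive system. The least dimension of a
counterexample, which is at most seven, and the best exponent in
Theorem~\ref{thm:main} also remain open.

\section{Appendix}

We state the two results quoted from the literature and prove the filling bound
for the jet group.

\begin{fact}[\cite{Gui}]\label{fact:gui}
Let $G$ be a simply connected nilpotent Lie group, with lower central series
$\fg^1=\fg$, $\fg^{j+1}=[\fg,\fg^j]$. Choose complements
$\fg^j=V_j\oplus\fg^{j+1}$, and write $v=\sum_jv_j$ with $v_j\in V_j$. Then
$|\exp v|$ is bounded above and below by constant multiples of
$\sum_j\min(\|v_j\|,\|v_j\|^{1/j})$.
\end{fact}

\begin{fact}[\cite{Osi,CT17}]\label{fact:ct}
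Let $G=U\rtimes\R^k$ be a diagonal semidirect product with $H_1(\fu)_0=0$. Then
$|\exp v|\le C\log(2+\|v\|)$ for $v\in\fu$. If, in addition, no segment joining
two weights of $H_1(\fu)$ contains $0$, and $H_2(\fu)_0=0$, then the Dehn
function of $G$ is polynomially bounded.
\end{fact}

The next lemma is a weak vector-valued form of Young's bound \cite{You}. What
matters is that its exponents do not depend on $m$.

\begin{lemma}\label{lem:jet}
In the jet group $J$, every loop at $e$ of length at most $L$, where $L\ge1$,
bounds a $2$-chain of area at most $CL^3$ within distance $CL$ of $e$.
\end{lemma}

\begin{proof}
Choose pairwise independent linear forms $\mu_0,\dots,\mu_m$ on $\R^2$. Their
$m$-th powers span the homogeneous polynomials of degree $m$, and the translates
of these powers span all polynomials of degree at most $m$. An \emph{$x$-move}
changes $x$ along a segment of length at most one, with $P$ fixed. A
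\emph{$P$-move} fixes $x$ and follows
\[
P_t=P+t\,\mu_j(\cdot-x)^mw,\quad0\le t\le1,\quad\|w\|\le1 .
\]
These moves are right multiplications by a compact symmetric generating set of
$J$. By Baire's theorem, some power of that set contains the unit ball. Loops of
bounded length have fillings of bounded area and diameter. So, at a cost $CL$ in
area, we may assume that the loop consists of at most $n$ moves, where
$1\le n\le CL$. Along it, $\|x\|\le n$ and
\[
\|D^iP(y)\|\le Cn^{m+1-i}\quad\text{for }\|y\|\le3n .
\]

Let $\chi$ be a smooth cutoff supported in $\|y\|<3n$, equal to $1$ on
$\|y\|\le2n$, with $\|D^i\chi\|\le Cn^{-i}$ for $i\le m+1$. Let $\mathcal T_yu$
be the Taylor polynomial of degree $m$ of a function $u$ at $y$. For each $P$ on
the loop, define
\[
\Psi_P(y)=(y,\mathcal T_y(\chi P))\in J .
\]
The derivative of $\mathcal T_yu$ with respect to $y$ in a direction $v$ is
$D^{m+1}u(y)(v,(\cdot-y)^m)/m!$. Since $\|D^{m+1}(\chi P)\|\le C$, the map
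$\Psi_P$ is $C$-Lipschitz. It equals $(y,P)$ for $\|y\|\le n$, and $(y,0)$ on
the circle $\Gamma=\{\|y\|=3n\}$.

For a $P$-move at $x$, let $I$ be a segment from $x$ to $\Gamma$ parallel to
$\ker\mu_j$. For $y\in I$,
\[
\partial_t\mathcal T_y(\chi P_t)=\chi(y)\,\mu_j(\cdot-y)^mw .
\]
So the rectangle $(y,t)\mapsto\Psi_{P_t}(y)$ has area at most $Cn$, and its side
over $\Gamma$ is a point. It deforms the move into $\Psi_{P_0}(I)$ followed by
the reverse of $\Psi_{P_1}(I)$.

If there is no $P$-move, the loop lies in the Euclidean plane $P=0$ and we are
done. Otherwise, deform every $P$-move in this way. The loop becomes a
concatenation of at most $n$ arcs $\Psi_P(\gamma)$. Each $\gamma$ is a planar
path of length at most $Cn$ in the disc bounded by $\Gamma$, with both ends on
$\Gamma$. Deform each $\gamma$ to an arc of $\Gamma$ within the disc, and apply
$\Psi_P$. This costs at most $Cn^2$ per arc. What remains is a loop of length at
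most $Cn^2$ on the circle $\Gamma$ in the plane $P=0$, and the cone over it has
area at most $Cn^3$. All these chains lie within distance $Cn$ of $e$.
\end{proof}

\end{document}
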